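# A Threshold Result for the Iterative Convex Hull in Location Problems with Random Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterative convex hull is used to confine the optimal solutions of planar location problems with barriers. It arises from the convex hull of the existing facilities by absorbing every barrier that is met and convexifying again. We ask where this process stops if the barriers are small and scattered at random. We consider Poisson barriers of size $\varepsilon$ and intensity $t\varepsilon^{-3/2}$, with independent convex shapes of bounded eccentricity, and prove a sharp threshold as $\varepsilon\to0$. It is governed by a convex body $W$ that depends only on the shape distribution. If a fixed set of at least two facilities fits into the interior of a translate of $t^{-2}W$, the iterative convex hull converges in probability to the intersection of all translates containing the facilities. If the facilities fit into no translate, the hull is the whole plane with probability tending to one. For barriers that are translates of one polygon we determine $W$ up to a universal factor: it is bounded by parabolic arcs.

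*Keywords: location, barriers to travel, iterative convex hull, sharp threshold, limit shape*

# 1 Introduction

The search for an optimal location usually begins by discarding most of the plane. For many unrestricted problems it suffices to search the convex hull of the existing facilities. With barriers this region has to be enlarged, since a shortest path may leave it to pass a barrier. The enlarged region may then meet further barriers.

The set at which this process stops is the *iterative convex hull* $R_{\mathcal B}$, constructed in Hamacher and Klamroth 1997 [7]. Klamroth 2001 [9, Theorem 2] proved that it contains every optimal solution off a certain grid, provided that the associated unrestricted problems have the convex hull property. How useful this is depends on the size of $R_{\mathcal B}$. A deliberately placed chain of barriers can make it arbitrarily large. Its size among many small barriers in no particular arrangement, such as trees or islands, does not seem to have been studied.

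The closest work we know comes from percolation theory. Menshikov, Rybnikov and Volkov 1999 [11] proved that repeatedly convexifying the clusters of Poisson holes fills the plane at every positive intensity. Martin-Calle and Pierre-Louis 2023 [10] simulated a process of this kind in finite systems. It is a continuous relative of bootstrap percolation, for which Holroyd 2003 [8] proved a sharp threshold on the square lattice. These results do not determine which prescribed sets grow without bound, or where the others stop. In this paper we answer both questions for the iterative convex hull in the limit of small barriers.

Let $\mathcal Ex=\{Ex_1,\dots,Ex_M\}$ be a fixed set of $M\ge2$ distinct points, and let $K:=\operatorname{conv}(\mathcal Ex)$. Given a locally finite family of convex barriers, call a closed convex set $R$ *stable* if $\partial R$ misses the interior of every barrier. Equivalently, every barrier whose interior meets $R$ is contained in $R$. Intersections of stable sets are stable, and $R_{\mathcal B}$ is the smallest stable set containing $K$.

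Write $D(r)$ for the closed Euclidean disc of radius $r$ about the origin. Let $Q$ be a random convex polygon satisfying

$$D(r_0)\subseteq Q\subseteq D(1) \tag{1}$$

for a constant $r_0>0$. Fix $t>0$, and let $\Pi$ be a Poisson process in $\mathbb R^2$ of intensity

$$\nu:=t\,\varepsilon^{-3/2}. \tag{2}$$

Every $z\in\Pi$ carries an independent copy $Q_z$ of $Q$ and defines a *candidate* $z+\varepsilon Q_z$. We call $z$ *isolated* if no other point of $\Pi$ lies within distance $2\varepsilon$. The barriers are the candidates of the isolated points, so they are pairwise disjoint. An event holds *with high probability* (whp) if its probability tends to $1$ as $\varepsilon\to0$.

The barriers cover only a fraction $O(\varepsilon^{1/2})$ of the plane. We show that they nevertheless force a minimum curvature on the boundary of every stable set. This curvature depends on the direction, and $t^{-2}W$ will be the convex body that attains it everywhere. The hull bulges until its boundary is sufficiently curved. If $K$ is too large for this to be possible, the hull never stops growing.

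Section 2 establishes the critical curvature in an auxiliary model. Section 3 derives the threshold and the limit shape. Section 4 discusses the consequences for location problems, and Section 5 lists what remains open.

# 2 Concave curves in the presence of random needles

Let $\mu$ be a probability distribution on an interval $[w_0,w_1]\subset(0,\infty)$. The *needle model* consists of closed vertical segments, called needles. Their midpoints form a Poisson process of intensity $1$, and their lengths are independent with distribution $\mu$. Disjoint vertical strips are independent. For every $a\in\mathbb R$ and every continuous $\varphi$, the model is invariant under

$$(x,y)\mapsto(x+a,\;y+\varphi(x)). \tag{3}$$

A Lipschitz concave function on a compact interval is *admissible* if its graph misses all needles. Inequalities for its derivative refer to all one-sided derivatives. Define

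$$A(\ell,s,h):=\{\text{some admissible } u \text{ on }[0,\ell]\text{ has } 0\le u(0)\le h \text{ and } -s\le u'\le0\},$$

$$T(\ell):=\inf\{s>0: A(\ell,s,0)\text{ occurs}\}.$$

Thus $T(\ell)$ is the least loss of slope needed to advance a distance $\ell$ from a given position and direction. It is nondecreasing in $\ell$. Missing all needles is an open condition, so a witness for $A(\ell,s,h)$ can be taken from a fixed countable family of piecewise linear functions. In particular, witnesses can be selected measurably.

We begin with two ways of joining admissible functions.

**Lemma 1** *For $n\in\mathbb N$, $T(n\ell)$ is stochastically dominated by a sum of $n$ independent copies of $T(\ell)$. Moreover, with probability at least $P(T(\ell)<s)^n$ there is an admissible $u$ on $[0,n\ell]$ with $u(0)=0$ and*

$$-(j+1)s\le u'\le-js\quad\text{on }(j\ell,(j+1)\ell),\qquad j=0,\dots,n-1.$$

**Proof:** Construct the function strip by strip. The position and slope reached at $j\ell$ depend only on the earlier strips. By (3), continuing from them is an independent copy of the original problem. For the first claim, choose each piece within $\gamma$ of the optimum and let $\gamma\to0$. For the second, start piece $j$ with the upper slope bound $-js$. This preserves concavity. □

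**Lemma 2** *Let $b,h>0$ and $m:=2h/b\le\ell$. Then*

$$P(A(\ell,s,h))\le P(T(\ell)\le s+b)+P(T(m)\ge b/2).$$

**Proof:** By (3), with probability $P(A(\ell,s,h))$ there is an admissible $u$ on $[0,\ell]$ with $0\le u(0)\le h$ and $-s-b\le u'\le-b$. Suppose that also $T(m)<b/2$. Then there is an admissible $u_0$ on $[0,m]$ with $u_0(0)=0$ and $-b/2\le u_0'\le0$. We have $u(0)\ge u_0(0)$ and

$$u(m)\le h-bm=-bm/2\le u_0(m),$$

so the two graphs meet. Follow $u_0$ up to a common point and $u$ afterwards. The resulting function is concave and shows that $T(\ell)\le s+b$. □

Next we show that $T(\ell)$ is at most of linear order. The count of chains in the proof adapts an argument from Lipschitz percolation [4], which was applied to the pinning of interfaces in [5]. The parabolic change of variables is also used by Calder and Smart 2020 [3] for convex hull peeling.

**Lemma 3** *There is a constant $C_0=C_0(\mu)$ such that*

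$$P(T(\ell)>C_0\ell+s)\le C_0s^{-0.9}\qquad\text{for all }\ell\ge1,\ s>0.$$

**Proof:** Put $H:=2w_1$ and $C:=8\pi e^{2H}$. Represent each needle by the point $(x,y)$ at height $w_1$ above its midpoint. The needle is then contained in $\{x\}\times(y-H,y)$. Only needles with $x\in[0,\ell]$ and $y>0$ will matter. Call such a needle *reachable* if it ends a chain of distinct such needles $(x_1,y_1),\dots,(x_n,y_n)$ with

$$y_1\le H,\qquad y_{i+1}\le y_i+H-\tfrac C2(x_{i+1}-x_i)^2 .$$

The integral of $e^{\Delta y}$ over all permitted steps $(\Delta x,\Delta y)$ is at most $e^H\sqrt{2\pi/C}=1/2$. Summing the expectations over chains of all lengths gives, for $\psi\ge0$,

$$E\sum_{(x,y)\text{ reachable}}e^{y}\psi(x)\le2e^H\int_{\mathbb R}\psi . \tag{4}$$

In particular, almost surely only finitely many needles are reachable.

Let $v$ be the smallest function on $\mathbb R$ such that $v(x)-Cx^2/2$ is concave, $v\ge0$, and $v(x)\ge y$ for all reachable $(x,y)$. We claim that

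$$v(\xi)>0\ \Longrightarrow\ y\ge v(\xi)+\tfrac C2(x-\xi)^2\ \text{ for some reachable }(x,y). \tag{5}$$

This is clear if a constraint is tight at $\xi$. Otherwise $\xi$ lies in a bounded interval on which $v''=C$ and at whose ends constraints are tight. Move from $\xi$ to an end $x$ in a direction in which $v$ does not decrease. Then $v(x)\ge v(\xi)+\frac C2(x-\xi)^2>0$, so the tight constraint at $x$ belongs to a reachable needle. This proves (5).

Suppose that the graph of $v$ over $[0,\ell]$ meets a needle $(x,y)$. Then $y-H<v(x)<y$. The needle is therefore reachable, directly if $v(x)=0$ and by (5) otherwise. This gives $v(x)\ge y$, a contradiction.

By (4), (5) and Markov's inequality, $P(v(\xi)>h)\le e^{-h}$ for every $\xi$ and every $h>0$. Moreover,

$$0\le v(\xi\pm1)\le v(\xi)\pm v'(\xi)+C/2$$

implies $|v'(\xi)|\le v(\xi)+C/2$. We use these bounds at $\xi=0$ and $\xi=\ell$, and apply (3) with $\varphi(x)=-Cx^2/2-(h+C/2)x$. The function $v+\varphi$ shows that

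$$P\big(A(\ell,\,C(\ell+1)+2h,\,h)\big)\ge1-2e^{-h}.$$

For large $s$, apply Lemma 2 with $h=\log s$ and $b=s/2$, so that $m=4(\log s)/s\le1$. The zero function is admissible on $[0,m]$ except with probability at most $w_1m$. Hence

$$P(T(\ell)>2C\ell+s)\le(2+4w_1\log s)/s .$$

Choosing $C_0$ large enough covers all $s>0$. □

**Lemma 4** *There is a constant $\kappa=\kappa(\mu)\in[0,\infty)$ such that $T(\ell)/\ell\to\kappa$ in probability as $\ell\to\infty$.*

**Proof:** Put $a(\ell):=E\min\{T(\ell)/\ell,\,2C_0\}$. Let $\ell\ge2$, $\ell^2\le L\le\ell^4$ and $n:=\lceil L/\ell\rceil$. Write $n$ independent copies of $T(\ell)$ as $T_i=\min\{T_i,2C_0\ell\}+\xi_i$.

By Lemma 3,

$$P(\max_i\xi_i>\ell^4)=O(\ell^{-0.6}),\qquad E\min\{\xi_i,\ell^4\}=O(\ell^{0.4}).$$

Therefore $\sum_i\xi_i\le n\ell^{0.7}$ except with probability $O(\ell^{-0.3})$. By Chebyshev's inequality, the truncated terms sum to at most $n\ell\,a(\ell)+n\ell^{0.7}$ except with probability $O(\ell^{-0.4})$. Lemma 1 now yields a constant $C_1$ with

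$$P\big(T(L)/L>a(\ell)+C_1\ell^{-0.3}\big)\le C_1\ell^{-0.3}. \tag{6}$$

Consequently $a(L)\le a(\ell)+O(\ell^{-0.3})$. Iterating along $\ell,\ell^2,\ell^4,\dots$ extends this inequality to all $L\ge\ell^2$, since the errors sum to $O(\ell^{-0.3})$. Thus $\limsup a\le\liminf a$, and $a$ has a limit $\kappa$.

Taking $\ell=\sqrt L$ in (6) gives $P(T(L)/L>\kappa+\gamma)\to0$ for every $\gamma>0$. The variables $\min\{T(L)/L,2C_0\}$ are bounded and their means tend to $\kappa$. Hence the probability of a downward deviation tends to zero as well. □

Lemma 4 concerns one starting point, whereas the boundary of a stable set may lie anywhere. We therefore need an exponential estimate. It is obtained by coarse graining, as for the lower tail in first-passage percolation [6].

**Lemma 5** *For every integer $q\ge2$ there is $p_q>0$ with the following property. If $\ell,\sigma>0$ and $P(A(\ell,q\sigma,\sigma\ell))\le p_q$, then*

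$$P\big(A(n\ell,(q-1)\sigma n,\sigma\ell)\big)\le e^{-n}\qquad\text{for all }n\in\mathbb N.$$

**Proof:** Let $u$ witness the latter event, and extend it linearly beyond $n\ell$. For $j=0,\dots,n$ put

$$a_j:=\lfloor-u'_+(j\ell)/\sigma\rfloor,\qquad b_j:=\lfloor u(j\ell)/(\sigma\ell)\rfloor .$$

Since $0\le a_0\le\dots\le a_n\le(q-1)n$, there are at most $2^{qn+1}$ sequences $(a_j)$. Furthermore, $b_0\in\{0,1\}$ and $-a_{j+1}-1\le b_{j+1}-b_j\le-a_j$. Given $(a_j)$, the number of sequences $(b_j)$ is thus at most

$$2\prod_j(a_{j+1}-a_j+2)\le2(q+1)^n .$$

At least $n/q$ indices satisfy $a_{j+1}-a_j\le q-1$. In each corresponding strip, $u$ starts in $[b_j\sigma\ell,(b_j+1)\sigma\ell]$ and has slopes in $[-(a_j+q)\sigma,-a_j\sigma]$. It therefore witnesses an image of $A(\ell,q\sigma,\sigma\ell)$ under (3).

For fixed sequences and a fixed set of indices, these events are independent. The probability in question is hence at most $4\big(2^{q+1}(q+1)\big)^np_q^{n/q}$, which is at most $e^{-n}$ if $p_q$ is small. □

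**Theorem 1** *The constant $\kappa=\kappa(\mu)$ is positive, and it is the critical curvature of the needle model in the following sense.*

*(a) Let $c>\kappa$ and $\delta>0$. With probability tending to $1$ as $L\to\infty$, there is an admissible $u$ on $[0,L]$ with $u(0)=0$ and $|u'(x)+cx|\le\delta L$ throughout.*

*(b) Let $0<c<\kappa$. There is $c'>0$ such that $P(A(L,cL,1))\le e^{-c'L}$ for all large $L$.*

**Proof:** Put $\sigma:=w_0/(6\ell)$. A witness of $A(\ell,2\sigma,\sigma\ell)$ stays in the rectangle $[0,\ell]\times[-w_0/3,w_0/6]$. Any needle with its midpoint in this rectangle blocks it completely. The event thus has probability at most $e^{-w_0\ell/2}$, which is below $p_2$ for some fixed $\ell$. Lemmas 4 and 5 give $\kappa\ge\sigma/\ell>0$.

For (a), fix an integer $n\ge c/\delta$. Apply the second part of Lemma 1 with $\ell=L/n$ and $s=c\ell$, together with Lemma 4.

For (b), choose $c_1\in(c,\kappa)$ and $q$ with $c<c_1(q-1)/q$. Choose $\beta>0$ with $c_1+\beta<\kappa$. Then choose $\alpha>0$ so small that $2\alpha/\beta\le1$ and $2\alpha\kappa/\beta<\beta/2$. By Lemmas 2 and 4,

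$$P(A(\ell,c_1\ell,\alpha\ell^2))\le P(T(\ell)\le(c_1+\beta)\ell)+P(T(2\alpha\ell/\beta)\ge\beta\ell/2)\longrightarrow0 .$$

Now put $\sigma:=c_1\ell/q$. The interval $[0,\sigma\ell]$ is covered by a bounded number of translates of $[0,\alpha\ell^2]$, so $P(A(\ell,q\sigma,\sigma\ell))\to0$.

Fix $\ell$ such that this probability is at most $p_q$ and $\sigma\ell\ge1$. For large $L$ and $n=\lfloor L/\ell\rfloor$ we have $cL\le(q-1)\sigma n$, and Lemma 5 applies. □

**Corollary 1** *If the intensity is $\nu$ and all lengths are multiplied by $h$, the critical curvature is $\nu^2h^3\kappa(\mu)$. Lengthening needles does not decrease the critical curvature.*

**Proof:** The map $(x,y)\mapsto(\nu hx,\,y/h)$ restores the original model and divides second derivatives by $\nu^2h^3$. Lengthening needles does not decrease $T$. □

# 3 Reducing the iterative convex hull to translates of one convex body

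We return to the barriers of Section 1 and assume wlog that $0\in K$. Let $w_Q(\theta)\in[2r_0,2]$ be the width of $Q$ in the direction $(\cos\theta,\sin\theta)$. Let $\mu_\theta$ be its distribution, and put

$$k(\theta):=\kappa(\mu_\theta).$$

This function is positive and $\pi$-periodic. By (1) we have $w_Q(\theta')\le(1+|\theta-\theta'|/r_0)\,w_Q(\theta)$, so Corollary 1 shows that $k$ is continuous. The curve

$$\theta\mapsto\int_0^\theta\frac{(-\sin\phi,\cos\phi)}{k(\phi)}\,d\phi$$

is therefore closed and bounds a centrally symmetric convex body. Let $W$ be this body, centered at the origin. Its curvature at the point with outer normal angle $\theta$ is $k(\theta)$. The body $W_t:=t^{-2}W$ has curvature $k_t:=t^2k$.

By a *$\theta$-frame* we mean orthonormal coordinates whose $y$-axis has direction $\theta$. In such a frame, associate with $z\in\Pi$ and $\lambda>0$ a needle $N_z^\lambda$ of length $\lambda\varepsilon w_{Q_z}(\theta)$. It has the same abscissa $x_z$ as $z$, and its midpoint lies halfway between the lowest and highest levels of the candidate. These midpoints again form a Poisson process with independent lengths. By (2) and Corollary 1, the critical curvature of the needles $N_z^\lambda$ is

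$$\nu^2(\lambda\varepsilon)^3k(\theta)=\lambda^3k_t(\theta). \tag{7}$$

This explains the exponent in (2). Under the rescaling of Corollary 1, an interval of fixed length becomes one of length proportional to $\varepsilon^{-1/2}$.

**Lemma 6** *Let $0<\delta<r_0/2$ and $\lambda_\pm:=1\pm2\delta/r_0$. Suppose that $u$ is defined on $[x_z-\varepsilon,x_z+\varepsilon]$ and $|u'|\le\delta$. If its graph misses $N_z^{\lambda_+}$, it misses the candidate of $z$. If it meets $N_z^{\lambda_-}$, it meets the interior of that candidate.*

**Proof:** Compared with $N_z^1$, each end of the needle is moved by at least $2\delta\varepsilon$, while $|u-u(x_z)|\le\delta\varepsilon$. In the first case the graph therefore stays above the highest or below the lowest level of the candidate. In the second case it passes strictly below a highest point and strictly above a lowest point, so it meets the connected interior. □

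We first construct stable sets.

**Lemma 7** *If $K\subset\operatorname{int}(X+W_t)$, then whp there is a compact convex set $R$ with $K\subseteq R\subseteq X+W_t$ whose boundary misses all candidates.*

**Proof:** Choose $\rho<1$ such that $K$ lies in the interior of $V:=X+\rho W_t$. We will cut a small cap off $V$ at each boundary point.

Let $p\in\partial V$ have normal angle $\theta$, and use a $\theta$-frame centered at $p$. Near $p$, the boundary $\partial V$ is the graph of a $C^2$ function $g$ with $g(0)=g'(0)=0$ and $g''(0)=-k_t(\theta)/\rho$. Fix $k_t(\theta)<c<c_1<k_t(\theta)/\rho$. Take $\eta>0$ so small that

- $g''\le-c_1$ on $[-\eta,\eta]$,
- $K\subset\{y<-c_1\eta^2\}$,
- $\delta:=3c\eta$ satisfies $\delta<r_0/2$ and $\lambda_+^3k_t(\theta)<c$.

Put $\zeta:=(c_1-c)\eta^2/4$ and $g_0(x):=-\zeta-cx^2/2$. Then

$$g_0(\pm\eta)>g(\pm\eta),\qquad \pm g_0'(\pm\eta)>\pm g'(\pm\eta),\qquad -c_1\eta^2<g_0<-\zeta/2\ \text{ on }[-\eta,\eta]. \tag{8}$$

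By Theorem 1(a), (3) and (7), whp there is a concave $u$ on $[-2\eta,2\eta]$ that misses all needles $N_z^{\lambda_+}$ and approximates $g_0$ in value and slope to any prescribed accuracy. We may thus assume that $u$ also satisfies (8) and that $|u'|\le\delta$. By Lemma 6, its graph over $[-\eta,\eta]$ misses all candidates.

Restrict $u$ to $[-\eta,\eta]$ and extend it linearly with its end slopes. Let $H_p$ be the closed convex region below the extended graph. By (8), this graph passes above $V$ for $|x|\ge\eta$. Hence $K\subset H_p$, and $V\cap\partial H_p$ misses all candidates. Moreover, $H_p$ is disjoint from the deterministic neighborhood $U_p:=\{|x|<\eta,\ y>-\zeta/2\}$ of $p$.

Cover $\partial V$ by finitely many sets $U_p$, and let $R$ be the intersection of $V$ with the corresponding sets $H_p$. Then $K\subseteq R\subset\operatorname{int}V$. Every point of $\partial R$ therefore lies in one of the sets $V\cap\partial H_p$. □

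The next three lemmas show that no stable set can be flatter than $W_t$. The first must take into account that the candidates of non-isolated points have been removed.

**Lemma 8** *Fix a $\theta$-frame and $0<c<k_t(\theta)$. There is $\delta>0$ such that for every $\eta>0$ the following holds whp. Let $u$ be any concave function on an interval $[x_1,x_2]$ of length at least $\eta$, with $|u'|\le\delta$, whose graph lies in $D(2/\varepsilon)$ and misses the interiors of all barriers. Then*

$$u'(x_1)-u'(x_2)\ge c\,(x_2-x_1).$$

**Proof:** Choose $\delta<r_0/2$ with $\lambda_-^3k_t(\theta)>c$. Rescale so that the needles $N_z^{\lambda_-}$ form the model of Section 2. Then $c$ becomes a constant $c_0<\kappa(\mu_\theta)$. Distances between points of $\Pi$, and the discs $D(\cdot)$, will still refer to the original coordinates.

Fix $c_0<c_1<c_2<\kappa(\mu_\theta)$ and an integer $n$ with $(n-160)c_2>nc_1$. Put $m:=\lceil\log^2(1/\varepsilon)\rceil$. A *state* is a triple $(x_0,y_0,s_0)$ of integers of absolute value at most $\varepsilon^{-3}$. There are $O(\varepsilon^{-9})$ states. For small $\varepsilon$ they cover all rescaled positions and slopes in question. We claim that whp the following statements hold for all states.

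(i) No admissible function on $[x_0,x_0+m]$ starts in $[y_0,y_0+1]$ and has all its slopes in $[s_0-c_2m,s_0]$.

(ii) The parallelogram
$$\{x_0\le x\le x_0+nm,\ |y-y_0-s_0(x-x_0)|\le m^3\}$$
contains fewer than $160$ non-isolated points of $\Pi\cap D(3/\varepsilon)$.

Statement (i) follows from Theorem 1(b), (3) and a union bound.

For (ii), the expected number of points of $\Pi\cap D(3/\varepsilon)$ with at least eight other points within distance $4\varepsilon$ is $O(\varepsilon^{-7/2}\cdot\varepsilon^{4})$. Whp there are none. In that case a violation of (ii) yields, by greedy selection, $20$ non-isolated points in one parallelogram at mutual distances greater than $4\varepsilon$. Together with their neighbors they form $20$ disjoint pairs, each at distance at most $2\varepsilon$. For a given parallelogram, the expected number of such systems of pairs is at most

$$(2nm^4\cdot4\pi\varepsilon^2\nu)^{20}=o(\varepsilon^9).$$

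A union bound proves (ii).

Now consider $u$. Remove a piece of original length $\varepsilon$ from each end of its interval. By Lemma 6, the remaining graph misses the needles of all isolated points. Tile all but a fraction $o(1)$ of the remaining interval by *blocks*, each consisting of $n$ *windows* of length $m$ with integer endpoints. Almost surely no needle has an integer abscissa.

Suppose that the slope drops by less than $c_1nm$ on a block starting at $x_0$. Put $y_0=\lfloor u(x_0)\rfloor$ and $s_0=\lceil u_+'(x_0)\rceil$. On this block the graph stays within vertical distance $O(m^2)$ of the central line of the parallelogram in (ii). Every $z$ whose needle it meets lies within vertical distance $O(1)$ of the graph, and hence in the parallelogram.

By (ii), $u$ is admissible on at least $n-160$ windows of the block. By (i), its slope drops by at least $c_2m-1$ on each of them. For small $\varepsilon$ the total exceeds $c_1nm$, a contradiction.

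The slope therefore drops by at least $c_1nm$ on every block. Since $c_1>c_0$, summation over the blocks proves the lemma. □

**Lemma 9** *Whp the only stable set containing $D(1/\varepsilon)$ is $\mathbb R^2$.*

**Proof:** Let $R$ be another such set. Let $p$ be a point of $\partial R$ nearest to the origin, and choose the integer $j\ge0$ with $r:=|p|\in[2^j/\varepsilon,2^{j+1}/\varepsilon)$. Then $D(r)\subseteq R$, and the tangent to $D(r)$ at $p$ supports $R$.

Let $I$ be the part of this tangent within distance $s_j:=(2^{j-1}r_0)^{1/2}$ of $p$. Every point of $I$ is within distance $s_j^2/(2r)\le r_0\varepsilon/4$ of $D(r)$. Suppose that an isolated point lies within $r_0\varepsilon/2$ of $I$. By (1), its barrier then has interior points both inside and outside $R$, contradicting stability.

We show that whp such an isolated point exists for every possible $I$. For each $j$ there is a deterministic family of $O(2^{4j}\varepsilon^{-8})$ segments of length at least $s_j$ that approximates every possible $I$ within Hausdorff distance $r_0\varepsilon/4$.

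Along a segment of this family, center $\lfloor s_j/(7\varepsilon)\rfloor$ disjoint discs of radius $3\varepsilon$. Independently, each disc has probability at least a constant times $\varepsilon^{1/2}$ of containing exactly one point of $\Pi$, located within $r_0\varepsilon/4$ of its center. Such a point is isolated. For some $c>0$, the total probability of failure is thus at most

$$\sum_{j\ge0}O(2^{4j}\varepsilon^{-8})\exp(-c\,2^{j/2}\varepsilon^{-1/2})=o(1).$$

□

For a compact convex set $R$, let $S_R$ be its length measure on the circle of directions. Thus $S_R(J)$ is the length of the part of $\partial R$ with outer normals in $J$, where the two sides of a segment are counted separately. In particular,

$$S_{W_t}(J)=\int_J\frac{d\phi}{k_t(\phi)} .$$

**Lemma 10** *Let $0<\gamma<1$. Whp every stable set $R$ with $K\subseteq R\ne\mathbb R^2$ is compact and satisfies*

$$S_R(J)\le\frac{S_{W_t}(J)}{1-\gamma}+\gamma \tag{9}$$

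*for every arc $J$ of the circle, including the whole circle.*

**Proof:** For each $\theta$, take $\delta$ from Lemma 8 with $c=(1-\gamma/2)k_t(\theta)$. Choose $\beta=\beta(\theta)\in(0,1)$ such that

$$\tan\beta\le\delta,\qquad c\cos^3\beta\ge(1-\gamma)\max_{|\phi-\theta|\le\beta}k_t(\phi).$$

Cover the circle by finitely many of the intervals $(\theta-\beta/2,\theta+\beta/2)$, and let $\beta_0$ be their smallest radius. Fix a positive $\eta$ smaller than each of $\gamma$, $\operatorname{diam}K$ and $\beta_0/\max k_t$. Whp the conclusion of Lemma 9 holds, and so does that of Lemma 8 for these finitely many directions, with $\eta/2$ in place of $\eta$.

Consider a convex arc of length $\eta$ in $D(2/\varepsilon)$ that misses the interiors of all barriers. Let its normal angle run from $\theta_1$ to $\theta_2$. We claim that

$$\int_{\theta_1}^{\theta_2}\frac{d\phi}{k_t(\phi)}\ge(1-\gamma)\eta . \tag{10}$$

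If $\theta_2-\theta_1\ge\beta_0$, this follows from the choice of $\eta$. Otherwise all normals lie within $\beta$ of one of the selected directions $\theta$. In the corresponding frame the arc is a graph over an interval of length at least $\eta\cos\beta\ge\eta/2$. Its slope drops by at most $(\theta_2-\theta_1)/\cos^2\beta$. Lemma 8 gives $\theta_2-\theta_1\ge c\eta\cos^3\beta$, which implies (10).

Now let $R$ be as in the statement. It has interior points, since otherwise a straight piece of $K$ would violate (10). By Lemma 9, $\partial R$ meets $D(1/\varepsilon)$.

Consider a boundary arc of length $s$ in $D(2/\varepsilon)$ with normals in $J$. Cutting it into pieces of length $\eta$ and summing (10) gives

$$s\le S_{W_t}(J)/(1-\gamma)+\eta .$$

The right-hand side is bounded independently of $\varepsilon$. A boundary curve starting in $D(1/\varepsilon)$ must therefore close before it can leave $D(2/\varepsilon)$. Hence $R$ is compact, and the same inequality gives (9). □

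We can now prove the main result. If some translate of $W_t$ contains $K$, put

$$K_t:=\bigcap\{X+W_t:\ K\subseteq X+W_t\}.$$

**Theorem 2** *Let the barriers be generated according to (1) and (2). Fix $t>0$ and $M\ge2$ distinct existing facilities with convex hull $K$, and let $\varepsilon\to0$.*

*(a) If $K$ lies in the interior of a translate of $W_t$, then $R_{\mathcal B}\to K_t$ in probability with respect to the Hausdorff distance.*

*(b) If $K$ lies in no translate of $W_t$, then $P(R_{\mathcal B}=\mathbb R^2)\to1$.*

*Both statements remain true if any of the other candidates are added as barriers.*

**Proof:** We use the following classical facts about compact convex sets in the plane; see Schneider 2014 [12]. The measure $S_R$ depends weakly continuously on $R$, is additive under Minkowski addition, and determines $R$ up to translation. The measures of this form are exactly the finite nonnegative measures on the unit circle with barycenter $0$.

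We first prove a deterministic claim. *For every $\zeta>0$ there is $\gamma>0$ such that every compact convex $R\supseteq K$ satisfying (9) is within Hausdorff distance $\zeta$ of a set $R'\supseteq K$ that is the intersection of a nonempty family of translates of $W_t$.*

Suppose not, and take a sequence of counterexamples with $\gamma\to0$. They contain $K$ and have bounded perimeter. By Blaschke's selection theorem, a subsequence converges to a compact convex set $R'\supseteq K$. Weak continuity gives $S_{R'}(J)\le S_{W_t}(J)$ for all open arcs $J$.

Hence $S_{W_t}-S_{R'}$ is a nonnegative measure with barycenter $0$. It follows that $W_t=R'+R''$ for some compact convex set $R''$. Given a direction, let $Y$ be a point of $R''$ that is extreme in this direction. Then $R'\subseteq W_t-Y$, and the two sets have the same supporting line in this direction. Thus $R'$ is the intersection of these translates. This contradicts the choice of the sequence and proves the claim.

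In case (b) no such $R'$ exists. By Lemma 10, whp the only stable set containing $K$ is $\mathbb R^2$.

In case (a), the set of all $X$ with $K\subseteq X+W_t$ is convex, and those $X$ with $K\subset\operatorname{int}(X+W_t)$ are dense in it. By compactness, finitely many translates of the latter kind have their intersection inside $K_t+D(\zeta)$. Applying Lemma 7 to each of them gives $R_{\mathcal B}\subseteq K_t+D(\zeta)$ whp.

Conversely, every set $R'$ in the claim contains $K_t$. Lemma 10 therefore gives $K_t\subseteq R_{\mathcal B}+D(\zeta)$ whp.

Finally, Lemma 7 avoids all candidates, whereas Lemma 10 uses only those of isolated points. This proves the last assertion. □

# 4 Consequences for location problems

Since $W$ is centrally symmetric, it is the unit ball of a norm $\|\cdot\|_W$. The threshold can thus be found by solving an unweighted center problem without barriers.

**Corollary 2** *Under the assumptions of Theorem 2, put*

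$$t_c:=\Big(\min_{X\in\mathbb R^2}\ \max_{1\le m\le M}\|X-Ex_m\|_W\Big)^{-1/2}.$$

*Then $R_{\mathcal B}\to K_t$ in probability for $t<t_c$, and $R_{\mathcal B}=\mathbb R^2$ whp for $t>t_c$.*

The transition is discontinuous. As $t$ increases to $t_c$, the set $K_t$ remains inside a translate of $W_t$, so its size stays bounded.

The models in [7, 9] have finitely many barriers. Suppose accordingly that only the barriers of points $z$ in a bounded window are kept. For $t<t_c$ the conclusion is unchanged, provided that the window contains a neighborhood of $K_t$. For $t>t_c$, whp the hull comes within $\varepsilon$ of the complement of the window. Otherwise it would be a bounded set that is stable for the full family.

In two natural cases, $W$ is explicit up to its scale. Let $\kappa_1$ be the constant of Theorem 1 for needles of length $1$.

**Corollary 3** *(a) If the distribution of $Q$ is invariant under rotations, then $W$ is a disc.*

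*(b) If $Q$ is a fixed polygon, then $W$ has curvature $\kappa_1w_Q(\theta)^3$ and is bounded by finitely many parabolic arcs. For the axis-parallel square of side $1$,*

$$W=\frac1{2\kappa_1}\Big\{(x,y)\in[-1,1]^2:\ \sqrt{1-|x|}+\sqrt{1-|y|}\ge1\Big\}.$$

**Proof:** In case (a), $\mu_\theta$ does not depend on $\theta$.

In case (b), the formula for the curvature follows from Corollary 1. The circle splits into finitely many arcs on each of which $w_Q(\theta)=|v|\cos(\theta-\theta_v)$. Here $v$ is a difference of two extreme points of $Q$, and $\theta_v$ is its direction. A curve with curvature proportional to $\cos^3(\theta-\theta_v)$ is a parabola with axis parallel to $v$.

For the square, $w_Q(\theta)=|\cos\theta|+|\sin\theta|$. The arc with normals in $[0,\pi/2]$ has horizontal and vertical extent

$$\frac1{\kappa_1}\int_0^{\pi/2}\frac{\sin\theta\,d\theta}{(\cos\theta+\sin\theta)^3}=\frac1{2\kappa_1}.$$

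Its endpoints and end tangents determine the stated parabola. □

For example, take two facilities among uniformly rotated barriers. The limit $K_t$ is a lens bounded by two circular arcs. As $t$ increases to $t_c$, the lens swells to the disc that has the two facilities as ends of a diameter. Beyond $t_c$ the hull is whp the whole plane. The body obtained for squares is, up to scale, the limit shape of convex lattice polygons in a square found by Vershik 1994 [13] and Bárány 1995 [1].

The optimal solutions themselves undergo no such transition.

**Theorem 3** *Consider the pairwise disjoint barriers of Section 1, a distance induced by a norm, and the median or center objective with fixed positive weights. For all $t,\zeta>0$, whp every optimal solution of the barrier problem lies within distance $\zeta$ of the solution set of the unrestricted problem.*

**Proof:** Let $f_{\mathcal B}\ge f_0$ be the objective functions with and without barriers, and let $X_0$ minimize $f_0$. Whp neither $X_0$ nor any existing facility lies in a barrier.

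The segment from $X_0$ to $Ex_m$ meets $O(\nu\varepsilon)=O(\varepsilon^{-1/2})$ barriers in expectation. Since the barriers are disjoint, each can be passed along its boundary at an extra length of $O(\varepsilon)$. By Markov's inequality, whp $f_{\mathcal B}(X_0)\le f_0(X_0)+\varepsilon^{1/4}$.

Every optimal solution of the barrier problem then lies in the level set $\{f_0\le f_0(X_0)+\varepsilon^{1/4}\}$. These compact sets decrease to the unrestricted solution set as $\varepsilon\to0$. □

For $t>t_c$ the iterative convex hull thus excludes nothing, although the barriers have an asymptotically negligible effect on the optimum. In this regime the search should be confined by the level set $\{f_0\le f_{\mathcal B}(X_0)\}$ instead.

# 5 Conclusions

We have determined the limit of the iterative convex hull among small Poisson barriers of bounded eccentricity, for every $t\ne t_c$. A single convex body gives both the threshold at which the hull fills the plane and the shape of the hull below that threshold. The threshold is reached while the barriers still cover a vanishing fraction of the area.

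We have not determined the numerical value of $\kappa_1$ or the behavior at $t=t_c$. Shape distributions that violate (1) also remain open, as does the problem in higher dimensions. There the strip-by-strip construction of Section 2 would have to be replaced by a construction of convex surfaces.
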